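\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\lo}{\underline p}
\newcommand{\hi}{\overline p}

\title{Proving the Han--Lu--Xu Convergence Theorem for\\ Moving Target Defense via a Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving Target Defense (MTD) can be modeled as an epidemic on a graph that is switched by a Markov process. Han, Lu and Xu gave conditions on the switching rates under which the infection dies out almost surely, even though some of the graphs violate the epidemic threshold. We give a short, elementary proof of their theorem, for directed as well as undirected graphs. As in their argument, the constants in the conditions come from one Lyapunov matrix per graph, and the denominators in the conditions are positive. We observe that the conditions make a scalar bound shrink in expectation at every switch, and we sum a geometric series. This gives almost sure and mean-square exponential convergence together. We also give short proofs of their formulas for the maximum time in an insecure configuration and for the minimum cost, over the same classes of strategies that they consider.
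\end{abstract}

\noindent\textbf{Keywords:} Moving target defense, cyber epidemic dynamics, Markov switching, almost sure convergence

\section{Introduction}

A defender who uses MTD keeps moving a system among several configurations, some of which may be insecure. Han, Lu and Xu \cite{HLX} measure the power of MTD by how much time can be spent in an insecure configuration, and at what cost, if the infection is still to die out. Their main analytic result \cite[Theorem~4]{HLX} guarantees convergence when the attack-defense graph is switched by a suitable Markov process. In this paper, we simplify its proof.

\subsection{Our Contributions}

We prove the convergence theorem at full strength as Theorem~\ref{thm:main}. The graphs may be directed, and several of them may violate the threshold. We make explicit two requirements that the original proof uses: the constants are tied to Lyapunov matrices of the graphs (Definition~\ref{def:const}), and the denominator in condition (ii) is positive. The conclusion is stronger than the original one: the vector $i(t)$ of infection probabilities satisfies
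\[
\E\Big[\sup_{t\ge0}e^{\delta t/2}\|i(t)\|^2\Big]\le C\|i(0)\|^2,
\]
where $\delta>0$ is the margin in the conditions.

The original proof derives coupled matrix inequalities, computes the generator of the joint process of state and configuration, and applies Dynkin's formula. It then passes from mean-square decay to almost sure convergence, which needs a further argument. Our proof has none of these four steps. Its probabilistic part consists of one exponential integral and one geometric series, and its only prerequisite is the short Lemma~\ref{lem:compare}.

We also reprove the four optimization theorems of \cite{HLX}, under the constraints imposed there. The two on maximum time were already easy. For the two on minimum cost, we replace Lagrange multipliers by a convex polygon and by a single inequality, respectively. Theorems~2--6 carry the same numbers as in \cite{HLX}.

\subsection{The Science}

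The proof explains what the conditions on the switching rates mean. A stay in one configuration, together with the switch that ends it, multiplies a bound on the infection by a random factor. The conditions for secure and insecure configurations look different, but they are the same inequality, and this inequality keeps the mean of the factor below one.

\subsection{Related Work}

The epidemic model comes from \cite{XLXZ}. The statements of Theorems~2--6 (apart from the supremum bound), the Lyapunov matrices and the comparison with a linear system come from \cite{HLX}. We know of no other published proof of Theorem~\ref{thm:main}, but two general methods apply to problems of this kind.

The first is the generator method used in \cite{HLX}; see \cite{XLSM} for another instance. It gives moment estimates. That moment stability implies almost sure stability for jump linear systems is a separate theorem \cite{LF}.

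The second method samples the system at its switching times, and our proof belongs to it. The closest work is that of Chatterjee and Liberzon \cite{CL}, from whom we take the idea of making a Lyapunov bound contract in expectation at each switch. Their theorems require identically distributed holding times that are independent of the modes, so they do not cover Theorem~\ref{thm:main}. They return to continuous time through an integral estimate and a Barbalat-type lemma. We avoid both by bounding each stay by its two endpoints. Norm bounds between switches are also used in \cite{BCD,TPBC}, sampling of positive systems in \cite{OM}, and mode-dependent Lyapunov comparisons in \cite{LHJ}. Our contribution is the short argument for the conditions of \cite{HLX}, not the sampling method.

The time-average criterion in Theorem~\ref{thm:avg} is known. See \cite{XLXZ} for a fixed graph, and \cite[Proposition~3.8]{OP} for undirected graphs in a closely related model.

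Section~\ref{sec:model} describes the model. Section~\ref{sec:param} treats dynamic parameters. Section~\ref{sec:struct} treats dynamic structures and contains the main proof; it does not depend on Section~\ref{sec:param}. Section~\ref{sec:limit} discusses limitations, and Section~\ref{sec:concl} concludes.

\section{Cyber Epidemic Dynamics Model with MTD}
\label{sec:model}

\subsection{The Model}

There are $n$ nodes and $N\ge2$ configurations $\C_l=(G_l,\beta_l,\gamma_l)$. Here $G_l$ is a directed graph without loops, and $\beta_l,\gamma_l\in[0,1]$ are the cure and infection probabilities. The adjacency matrix $A_l$ has $(A_l)_{vu}=1$ when $u$ can attack $v$. The index $\sigma_t$ of the configuration in use is right-continuous and changes finitely often in each bounded interval. While $\sigma_t=l$, the probability $i_v(t)$ that node $v$ is infected obeys
\begin{equation}\label{eq:model}
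\frac{di_v}{dt}=\Big(1-\prod_u\big(1-\gamma_l(A_l)_{vu}i_u\big)\Big)(1-i_v)-\beta_li_v .
\end{equation}
The vector $i(t)$ starts in $[0,1]^n$. It stays there because the right side is nonnegative at $i_v=0$ and nonpositive at $i_v=1$. Table~\ref{tab:notation} collects the remaining notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\smallskip
\begin{tabular}{|r|l|}
\hline
$\lambda_1(A)$ & spectral radius of $A$\\
$M_l$ & $\gamma_lA_l-\beta_lI$, where $I$ is the identity matrix\\
$\mu_l$ & $\beta_l-\gamma_l\lambda_1(A_l)$\\
$\pi_l$ & limiting portion of time spent in $\C_l$\\
$\|\cdot\|$ & Euclidean norm, or the induced matrix norm\\
$x\le y$ & entrywise order on vectors\\
$X\preceq Y$ & $Y-X$ is positive semidefinite\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:compare}
If the system is in $\C_l$ throughout $[t,t+s)$, then $0\le i(t+s)\le e^{sM_l}i(t)$.
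\end{lemma}

\begin{proof}
Since $1-\prod_u(1-z_u)\le\sum_uz_u$ for $z_u\in[0,1]$, Eq.~\eqref{eq:model} gives $i'\le M_li$. For $r\ge0$, the matrix $e^{rM_l}=e^{-r}e^{r(M_l+I)}$ has nonnegative entries. Hence the derivative of $r\mapsto e^{(s-r)M_l}i(t+r)$, which is $e^{(s-r)M_l}(i'-M_li)$, is nonpositive on $(0,s)$. Compare $r=0$ with $r=s$.
\end{proof}

\subsection{Measuring the Power of MTD}

Configuration $\C_l$ satisfies the \emph{threshold condition} if $\mu_l>0$. The two measures of \cite{HLX} concern one violating configuration $\C_1$. Whenever we discuss them (Theorems~2, 3, 5 and~6), we order the configurations and fix a small margin $\delta$ so that
\begin{equation}\label{eq:order}
\mu_1<0<\delta<\mu_2<\dots<\mu_N .
\end{equation}

\begin{definition}[after \cite{HLX}]
Fix a class of strategies under which $i(t)\to0$. The power of MTD \emph{without cost} is the largest $\pi_1$ in the class. Given $\pi_1$ and a cost function $f$ that is nondecreasing on $(0,\infty)$, the power \emph{with cost} is the smallest value of $\sum_l\pi_lf(\mu_l)$ in the class. Here $f(\mu_1)$ is an arbitrary constant.
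\end{definition}

\section{Power of MTD with Dynamic Parameters}
\label{sec:param}

When the graph is fixed, a condition on the portions of time is enough for convergence. We include the proof to keep the paper self-contained.

\begin{theorem}[cf.\ \cite{XLXZ,OP}]\label{thm:avg}
Suppose the graphs $G_l$ are all equal or all undirected. Then $i(t)\to0$ along every switching path whose portions of time exist and satisfy $\sum_l\pi_l\mu_l>0$.
\end{theorem}

\begin{proof}
If all $A_l$ equal $A$, the $M_l$ commute, and Lemma~\ref{lem:compare} gives $0\le i(t)\le\exp(\int_0^tM_{\sigma_s}ds)\,i(0)$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with $\|e^{rA}\|\le C_\varepsilon e^{(\lambda_1(A)+\varepsilon)r}$ for $r\ge0$. Therefore
\[
\|i(t)\|\le C_\varepsilon\exp\Big(\varepsilon t-\int_0^t\mu_{\sigma_s}\,ds\Big)\|i(0)\|.
\]
For undirected graphs, the same bound follows from Lemma~\ref{lem:compare} and $\|e^{sM_l}\|\le e^{-\mu_ls}$. Now take $\varepsilon<\sum_l\pi_l\mu_l$.
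\end{proof}

For the rest of this section the graph is fixed. As in \cite{HLX}, we optimize over the probability vectors $\pi$ with
\begin{equation}\label{eq:avg}
\textstyle\sum_l\pi_l\mu_l\ge\delta .
\end{equation}
Every such vector can be realized, for example by a periodic schedule.

\subsection{Power without Considering Cost}

\begin{theorem}\label{thm:2}
Under \eqref{eq:order} and \eqref{eq:avg}, the largest $\pi_1$ is $(\mu_N-\delta)/(\mu_N-\mu_1)$. It is attained by using only $\C_1$ and $\C_N$.
\end{theorem}

\begin{proof}
We have $\delta\le\sum_l\pi_l\mu_l\le\pi_1\mu_1+(1-\pi_1)\mu_N$, with equality throughout for the stated choice.
\end{proof}

\subsection{Power while Considering Cost}

Fix $0<\pi_1\le(\mu_N-\delta)/(\mu_N-\mu_1)$ and put $\tau=(\delta-\pi_1\mu_1)/(1-\pi_1)$, so that $\tau\le\mu_N$. Let $k^*$ be the least $k\ge2$ with $\mu_k\ge\tau$. For sufficiently small $\delta$, this is the index used in \cite{HLX}, namely the least $k$ with $\mu_k>-\pi_1\mu_1/(1-\pi_1)$.

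\begin{theorem}\label{thm:3}
Assume \eqref{eq:order}. If $k^*=2$, the minimum cost under \eqref{eq:avg} is $\pi_1f(\mu_1)+(1-\pi_1)f(\mu_2)$, attained by $\pi_2=1-\pi_1$. If $k^*>2$, it is
\[
\pi_1f(\mu_1)+(1-\pi_1)\min_{2\le l<k^*\le m\le N}\frac{(\mu_m-\tau)f(\mu_l)+(\tau-\mu_l)f(\mu_m)}{\mu_m-\mu_l},
\]
attained for a minimizing pair by $\pi_l=(1-\pi_1)\frac{\mu_m-\tau}{\mu_m-\mu_l}$ and $\pi_m=(1-\pi_1)\frac{\tau-\mu_l}{\mu_m-\mu_l}$.
\end{theorem}

\begin{proof}
The point $(x,y)=\sum_{l\ge2}\frac{\pi_l}{1-\pi_1}(\mu_l,f(\mu_l))$ ranges over the convex hull of the points $(\mu_l,f(\mu_l))$, $l\ge2$. We must minimize $y$ subject to $x\ge\tau$. The lower boundary of the hull is convex and is lowest at its left end, so it is nondecreasing. The minimum is therefore attained on this boundary at $x=\max\{\mu_2,\tau\}$. If $k^*=2$, this is the left end. Otherwise it lies on an edge whose endpoints satisfy $\mu_l<\tau\le\mu_m$. Every other chord across $x=\tau$ lies in the hull, and so is no lower there.
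\end{proof}

\section{Power of MTD with Dynamic Structures}
\label{sec:struct}

Now let $\C_l=(G_l,\beta,\gamma)$, with $\mu_l\le0$ for $l\le j$ and $\mu_l>0$ for $l>j$. The main theorem involves constants that \cite{HLX} introduces inside its proof. We define them first.

\begin{definition}\label{def:const}
Given $\delta>0$ and $0<a<1<b<c$, put $(\lo_l,\hi_l)=(b,c)$ for $l\le j$ and $(\lo_l,\hi_l)=(a,1)$ for $l>j$. The constants are \emph{admissible} if there are symmetric matrices $P_1,\dots,P_N$ with
\begin{equation}\label{eq:P}
\lo_lI\preceq P_l\preceq\hi_lI,\qquad P_lM_l+M_l^\top P_l\preceq-(2\mu_l-\delta)P_l .
\end{equation}
\end{definition}

These are the requirements of \cite{HLX}, with strict inequalities and an equality relaxed to $\preceq$. Thus every choice of constants allowed there is admissible.

Admissible $a,b,c$ exist for every $\delta>0$. Indeed, all eigenvalues of $B=M_l+(\mu_l-\delta/2)I$ have negative real part. So $P=\int_0^\infty e^{sB^\top}e^{sB}ds$ is positive definite with $PB+B^\top P=-I$, and a suitable multiple of it serves as $P_l$. For undirected graphs, multiples of $I$ show that all $0<a<1<b<c$ are admissible.

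\begin{theorem}[main theorem]\label{thm:main}
Let $\delta,a,b,c$ be admissible. Let $\sigma_t$ be a Markov process whose generator $Q=(q_{lr})$ satisfies the following, where $q_l=-q_{ll}$:
\begin{enumerate}
\item[(i)] $\displaystyle q_l\le\frac{2a(\mu_l-\delta)}{\frac{jc+N-1-j}{N-1}-a}$ for $l>j$;
\item[(ii)] $\displaystyle q_l\ge\frac{2b(\delta-\mu_l)}{b-\frac{(j-1)c+N-j}{N-1}}$ for $l\le j$, the denominator being positive;
\item[(iii)] $q_{lr}=q_l/(N-1)$ for $r\ne l$.
\end{enumerate}
Then there is a constant $C$ such that, for every initial state and configuration,
\[
\E\Big[\sup_{t\ge0}e^{\delta t/2}\|i(t)\|^2\Big]\le C\|i(0)\|^2 .
\]
In particular, $i(t)\to0$ exponentially fast, both almost surely and in mean square.
\end{theorem}

\begin{proof}
Write $Z(t)=e^{\delta t/2}\|i(t)\|^2$ and $\nu_l=2\mu_l-\frac32\delta$.

\emph{Step 1: the conditions.} In both (i) and (ii), the fraction inside the denominator is $\frac1{N-1}\sum_{r\ne l}\hi_r$. In (i) this is at least $1>a$, so both denominators are positive. After clearing them and using (iii), both conditions read
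\begin{equation}\label{eq:key}
\sum_{r\ne l}q_{lr}\hi_r\le\lo_l\,(q_l+\nu_l-\delta/2).
\end{equation}
The left side is nonnegative, so $q_l+\nu_l\ge\delta/2$. Hence $\rho=\max_l\frac{q_l+\nu_l-\delta/2}{q_l+\nu_l}$ lies in $[0,1)$.

\emph{Step 2: a scalar bound.} Suppose the system is in $\C_l$ on $[t,t+s)$, and let $y(s)=e^{sM_l}i(t)$. By \eqref{eq:P}, the function $e^{(2\mu_l-\delta)s}y(s)^\top P_ly(s)$ is nonincreasing. Lemma~\ref{lem:compare} gives $\|i(t+s)\|\le\|y(s)\|$, so the bounds on $P_l$ yield
\begin{equation}\label{eq:stay}
\lo_lZ(t+s)\le e^{-\nu_ls}\,\hi_lZ(t).
\end{equation}
Let stay number $m=0,1,\dots$ begin at time $t_m$, take place in $\C_{l_m}$ and have length $T_m$. Define
\[
R_0=\hi_{l_0}Z(0),\qquad R_{m+1}=R_m\,\frac{\hi_{l_{m+1}}}{\lo_{l_m}}\,e^{-\nu_{l_m}T_m}.
\]
Induction with \eqref{eq:stay} gives $\hi_{l_m}Z(t_m)\le R_m$, and so $Z(t_m+s)\le R_me^{-\nu_{l_m}s}/\lo_{l_m}$ during that stay. This bound is monotone in $s$, and its endpoint values are $R_m/\lo_{l_m}$ and $R_{m+1}/\hi_{l_{m+1}}$. (If $q_{l_m}=0$, the stay never ends and we set all later $R$'s to zero. Then $\nu_{l_m}>0$, so the bound decreases to zero.) All the weights $\lo_l,\hi_l$ are at least $a$, and almost surely the stays cover $[0,\infty)$. Thus
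\begin{equation}\label{eq:sup}
\sup_{t\ge0}Z(t)\le\frac1a\sum_{m\ge0}R_m .
\end{equation}

\emph{Step 3: the geometric series.} Condition on the history up to $t_m$, with $l_m=l$. The stay ends after time $s$ with a switch to $\C_r$ with probability density $q_{lr}e^{-q_ls}$. By \eqref{eq:key}, the conditional mean of $R_{m+1}$ is therefore
\[
R_m\sum_{r\ne l}\frac{q_{lr}\hi_r}{\lo_l}\int_0^\infty e^{-(q_l+\nu_l)s}\,ds
=R_m\,\frac{\sum_{r\ne l}q_{lr}\hi_r}{\lo_l(q_l+\nu_l)}\le\rho R_m .
\]
Hence $\E R_m\le\rho^mc\,\|i(0)\|^2$, and \eqref{eq:sup} gives the estimate with $C=c/(a(1-\rho))$. In particular $\sup Z$ is almost surely finite, and $\|i(t)\|^2\le e^{-\delta t/2}\sup Z$ gives both kinds of convergence.
\end{proof}

\noindent\textbf{Remark.} The proof uses $Q$ only through \eqref{eq:key}, so it applies to every generator satisfying that inequality. It also allows cure and infection probabilities in $[0,1]$ that depend on the node, the edge and the configuration. In that case, give $M_l$ the off-diagonal entries $\gamma_{l,vu}(A_l)_{vu}$ and the diagonal entries $-\beta_{l,v}$, and let $-\mu_l$ be the largest real part of its eigenvalues. With \eqref{eq:P} read for these matrices, the proofs of Lemma~\ref{lem:compare} and Theorem~\ref{thm:main} are unchanged.

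\subsection{Power without Considering Cost}

Assume \eqref{eq:order}, so that $j=1$, and fix admissible constants. A strategy of \cite{HLX} selects a nonempty set $K\subseteq\{2,\dots,N\}$ and applies Theorem~\ref{thm:main} to the configurations indexed by $\{1\}\cup K$. In terms of $m=|K|$ and the mean lengths of stay $x_l=1/q_l\in(0,\infty)$, conditions (i) and (ii) become
\begin{equation}\label{eq:x}
x_1\le\bar x_1:=\frac{b-1}{2b(\delta-\mu_1)},\qquad
x_k\ge\bar x_k(m):=\frac{\frac{c+m-1}{m}-a}{2a(\mu_k-\delta)}\quad(k\in K).
\end{equation}
By (iii), $x_lq_{lr}=1/m=x_rq_{rl}$ for $r\ne l$. So the stationary distribution, which gives the portions of time, is $\pi_l=x_l/(x_1+\sum_{k\in K}x_k)$.

\begin{theorem}\label{thm:5}
Among the strategies satisfying \eqref{eq:x}, the largest $\pi_1$ is $\pi_1^*=\bar x_1/(\bar x_1+\bar x_N(1))$. It is attained with $K=\{N\}$.
\end{theorem}

\begin{proof}
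We have $x_1\le\bar x_1$ and
\[
\sum_{k\in K}x_k\ge\frac{c-1+m(1-a)}{2a(\mu_N-\delta)}\ge\frac{c-a}{2a(\mu_N-\delta)}=\bar x_N(1).
\]
All of these are equalities when $K=\{N\}$, $x_1=\bar x_1$ and $x_N=\bar x_N(1)$.
\end{proof}

\subsection{Power while Considering Cost}

Fix $0<\pi_1\le\pi_1^*$ and put $L=\frac{1-\pi_1}{\pi_1}\bar x_1$. For nonempty $K\subseteq\{2,\dots,N\}$, define
\[
\Delta(K)=L-\sum_{k\in K}\bar x_k(|K|),\qquad
H(K)=\frac1L\Big(\sum_{k\in K}\bar x_k(|K|)f(\mu_k)+\Delta(K)f(\mu_{\min K})\Big).
\]

\begin{theorem}\label{thm:6}
Among the strategies satisfying \eqref{eq:x} with the given $\pi_1$, the minimum cost is
\[
\pi_1f(\mu_1)+(1-\pi_1)\min_{K:\,\Delta(K)\ge0}H(K).
\]
For a minimizing $K$, it is attained by taking $x_1=\bar x_1$ and $x_k=\bar x_k(|K|)$, and then adding $\Delta(K)$ to $x_{\min K}$. The resulting portions of time are $\pi_k=(1-\pi_1)x_k/L$ for $k\in K$.
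\end{theorem}

\begin{proof}
Any such strategy has $S:=\sum_{k\in K}x_k=\frac{1-\pi_1}{\pi_1}x_1\le L$, so $\Delta(K)\ge0$. Put $f_0=f(\mu_{\min K})$. Since $f(\mu_k)\ge f_0$ on $K$, the average cost outside $\C_1$ is
\[
f_0+\frac1S\sum_{k\in K}x_k\big(f(\mu_k)-f_0\big)\ \ge\ f_0+\frac1L\sum_{k\in K}\bar x_k(|K|)\big(f(\mu_k)-f_0\big)=H(K).
\]
Whenever $\Delta(K)\ge0$, the stated choice is feasible and gives equality. Such a set exists, because $\pi_1\le\pi_1^*$ means $\Delta(\{N\})\ge0$.
\end{proof}

\section{Limitations of the Results}
\label{sec:limit}

First, Theorems~\ref{thm:5} and~\ref{thm:6} give optima only within the class \eqref{eq:x}, as do the originals. For undirected graphs, Theorem~\ref{thm:avg} already allows $\pi_1=(\mu_N-\delta)/(\mu_N-\mu_1)$. This exceeds $\pi_1^*$, because $b(c-a)>a(b-1)$.

Second, the denominator in (ii) has to be positive. This is automatic for $j=1$. If it were negative, (ii) would permit $q_l=0$, and the system could remain in a violating configuration forever.

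Third, for directed graphs the constants cannot be chosen independently of the graphs, so Definition~\ref{def:const} cannot be dropped. To see this, take $\beta=\frac12$, $\gamma=1$, two groups $U,W$ of $h$ nodes each, and two extra nodes. Let $G_2$ consist of all edges from $U$ to $W$. Let $G_1$ consist of all edges from $W$ to $U$, together with a 2-cycle on the extra nodes. Then $\mu_1=-\frac12$ and $\mu_2=\frac12$ for every $h$. Fix $0<\delta<\frac12$, any $0<a<1<b<c$, and positive rates satisfying (i)--(iii). Start in $\C_2$ with every $i_v=\frac12$.

By symmetry, $i_v$ has a common value $u(t)>0$ on $U$ and $w(t)>0$ on $W$. On a path where both tend to zero, we eventually have $u'=-\frac12u$ and $w'\ge\frac h2u-\frac12w$ in $\C_2$, and the same with $u,w$ exchanged in $\C_1$. A stay of length $T$ in $\C_2$, followed by one of length $T'$ in $\C_1$, then multiplies $u$ by at least $(h/2)^2TT'e^{-(T+T')/2}$. These factors are independent and identically distributed, and their logarithms have positive mean when $h$ is large. By the strong law of large numbers, their product tends to infinity almost surely. Since $u\le1$, convergence to zero has probability zero for such $h$.

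\section{Conclusion}
\label{sec:concl}

With the constants that Han, Lu and Xu use, their conditions on the switching rates reduce to the single inequality \eqref{eq:key}. It makes a scalar bound contract in expectation at each switch, and summing over the switches proves their convergence theorem with an exponential rate. Their optimal strategies, within the classes they consider, follow from elementary inequalities and plane convexity.

\end{document}
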